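# A Sharp Subset-Size Threshold for the Stochastic Levenberg–Marquardt Algorithm on Analytic Problems

Claude

*Autonomous unpublished manuscript*

**[ABSTRACT]:** Zhou's stochastic Levenberg–Marquardt (SLM) algorithm updates a random subset of the $d$ parameters and adjusts its damping by a factor $\gamma>1$. We ask how small a fixed subset size $b$ can be. If $b<d/(1+\gamma)$, SLM fails with positive probability from an open set of starting points, even on a linear problem with two residuals. Within this set, the failure probability tends to one as the start approaches a solution. If $b>d/(1+\gamma)$, the residual is analytic, and the loss depends on at least half of the parameters, then the gradient tends to zero almost surely from almost every start. This holds under standard global bounds, or otherwise on bounded runs. Countably many initial and minimal damping values are excluded when the residual has no zero. The threshold lies strictly below the value $d/2$ given by the usual submartingale argument. The case $b=d/(1+\gamma)$ is left open.

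**[Key words]:** Levenberg–Marquardt algorithm, random parameter subsets, lower bound, analytic least squares

## 1. Introduction

Each Levenberg–Marquardt (LM) step solves a linear system in all $d$ parameters, which is expensive for a large neural network. The SLM algorithm of Zhou [1] solves it only on a random subset $F$. A step is accepted if it passes a ratio test and if $\|g_F\|^2\ge\eta_2/\mu$, where $g$ is the gradient and $\mu$ is the damping parameter. The convergence theorem of [1] gives $\liminf\|g(x^k)\|=0$ almost surely under the sampling rule

$$|F|\ge d\,\Big(1-\frac{1}{2\mu^2\|g\|^4}\Big)_+^{1/2}.\tag{1.1}$$

This rule requires the full gradient, and it asks for all parameters when $\mu\|g\|^2$ is large. When the bound is zero, [1] recommends sampling $2d/3$ parameters.

The proof in [1] uses the submartingale argument of Bandeira, Scheinberg and Vicente [2]; LM methods with random models are analysed in [3, 4, 5]. With reciprocal update factors, this argument needs a good model with probability at least $1/2$. Cartis, Fowkes and Shao [6] treat small coordinate blocks under additional assumptions on how the gradient is spread over the coordinates.

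The closest work on necessity is by Huang and Zhang [7]. For probabilistic direct search on convex objectives, they show that below the submartingale threshold the method fails with positive probability from every nonstationary start. The value $1/(1+\gamma)$ also occurs there, as the reciprocal-factor case of a preliminary bound [7, Theorem 3.1] which they then improve to $1/2$.

In this paper, we show that SLM behaves differently. Let the subsets be uniform of fixed size $b$. The standard arguments identify $b\ge d/2$ as the condition for convergence from *every* start (Proposition 3.1). Our main results locate a second, smaller threshold for *almost every* start.

- **Lower bound (Theorem 4.1).** If $b<d/(1+\gamma)$, SLM fails with positive probability on an open set of starts. The examples are two-point regression problems, with a linear model or a tanh network without hidden biases.
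- **Matching convergence result (Theorem 3.1).** If $b>d/(1+\gamma)$, the gradient tends to zero almost surely from almost every start, for every analytic residual whose loss depends on at least half of the parameters. We assume global bounds or restrict to bounded runs. If the residual has no zero, we also exclude countably many damping constants.

For $\gamma=10$, the critical fraction is thus $1/11$. Between the two thresholds, near a point with a sparse gradient, the logarithm of the step size can drift downward while the step size itself grows in mean. We show that the resulting heavy-tailed steps keep the iterates from settling at such a point.

Section 2 states the algorithm and the quoted tools. Section 3 proves convergence, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Methodology

**Notations.** For a residual $r:\mathbb R^d\to\mathbb R^M$ with Jacobian $J$, put $f=\frac12\|r\|^2$, $g=J^\top r$ and $H=J^\top J$. Subscripts $F$ and $FF$ denote subvectors and principal submatrices. The step size is $\alpha_k=1/\mu^k$. "Analytic" means real analytic on $\mathbb R^d$. The letters $C,c$ denote positive constants that may change from line to line.

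### 2.1. SLM with a fixed subset size

The trial point is $G_F(x,\alpha)=x+h$, where

$$h_F=-\alpha\,(I+\alpha H_{FF}(x))^{-1}g_F(x),\qquad h_i=0\quad(i\notin F).\tag{2.1}$$

The damped quadratic model predicts the decrease $-\frac12g^\top h$. The ratio is therefore

$$\rho=\frac{f(x)-f(x+h)}{-\frac12g(x)^\top h}.$$

**Algorithm 1** (Algorithm 2 of [1] with $|F|=b$). Fix $x^0$, $1\le b\le d$, $\mu^0\ge\mu_{\min}>0$, $\gamma>1$, $0<\eta_1<1$ and $\eta_2>0$. For $k=0,1,\dots$:

1. Draw $F_k$ uniformly among the $b$-element subsets of $\{1,\dots,d\}$, independently of the past.
2. If $\|g_{F_k}(x^k)\|^2\ge\eta_2\alpha_k$ and $\rho_k\ge\eta_1$, accept: set $x^{k+1}=G_{F_k}(x^k,\alpha_k)$ and $\mu^{k+1}=\max\{\mu^k/\gamma,\mu_{\min}\}$.
3. Otherwise reject: set $x^{k+1}=x^k$ and $\mu^{k+1}=\gamma\mu^k$.

We write $p=b/d$. A process is *adapted* if its value at time $k$ is a function of $F_0,\dots,F_{k-1}$.

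### 2.2. Quoted results

Besides elementary martingale theory, we use three facts.

- **Esseen's inequality** [8]. If a real random variable $X$ has characteristic function $\chi$, then for every $s>0$,
$$\sup_y\mathbb P(|X-y|\le s)\le Cs\int_{-1/s}^{1/s}|\chi(t)|\,dt,$$
with $C$ absolute.
- **Analytic germs** [9]. The germs of real analytic functions at a point form a Noetherian local ring. If $\mathfrak m$ is its maximal ideal, Krull's theorem gives $\bigcap_n(\mathcal I+\mathfrak m^n)=\mathcal I$ for every ideal $\mathcal I$.
- **Zero sets.** An analytic function that is not identically zero vanishes only on a Lebesgue null set.

## 3. Convergence Analysis

### 3.1. Assumption

**Assumption 3.1.** *The residual is $C^1$, the gradient $g$ is $L$-Lipschitz, and $\|H\|\le c_H$ on $\mathbb R^d$.*

This follows from Assumption 4.2 of [1]. Networks need not satisfy global bounds, so we also allow arbitrary $C^2$ residuals. Let $\mathcal E$ be the sure event if Assumption 3.1 holds. For any other $C^2$ residual, let $\mathcal E$ be the event that $(x^k)$ is bounded.

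### 3.2. Stalled runs

The arguments of this subsection are adaptations of standard ones [1, 2, 7].

**Lemma 3.1.** *Under Assumption 3.1, $\|h\|\le\alpha\|g_F\|$, and $\rho\ge1$ whenever $g_F\ne0$ and $\alpha\le1/L$. An accepted step decreases $f$ by at least $c\,\alpha_k\|g_{F_k}(x^k)\|^2$. Moreover, $\alpha_k\to0$.*

*Proof.* The first bound follows from (2.1). Since $-g^\top h\ge\|h\|^2/\alpha$, for $\alpha\le 1/L$ we have

$$f(x)-f(x+h)\ge-g^\top h-\tfrac L2\|h\|^2\ge-\tfrac12g^\top h.$$

Also $-g^\top h\ge\alpha\|g_F\|^2/(1+c_H/\mu_{\min})$, which gives the decrease. By the acceptance test, the decrease is at least $c\eta_2\alpha_k^2$. As $f\ge0$, the sum of $\alpha_k^2$ over accepted steps is finite. Each acceptance multiplies $\alpha_k$ by at most $\gamma$ and each rejection divides it by $\gamma$, so $\alpha_k\to0$. □

A run *stalls at $z$* if $\sum\alpha_k<\infty$, $x^k\to z$ and $g(z)\ne0$. Put $S(z)=\{i:g_i(z)\neq0\}$. Given a nonempty set $S$, call $F$ a *hit* if $F\cap S\ne\emptyset$ and a *miss* otherwise. The probability $\pi(S)$ of a hit satisfies

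$$\pi(S)\ge\max\{b,|S|\}/d.\tag{3.1}$$

The proof that $\rho\ge1$ is local. Hence every $z$ with $g(z)\neq0$ has an open neighbourhood $U$ and a constant $\alpha_*>0$ with the following property.

**(H)** If $x^k\in U$ and $\alpha_k\le\alpha_*$, then every hit of $S(z)$ is accepted, and every acceptance gives $\alpha_{k+1}=\gamma\alpha_k$.

**Lemma 3.2.** *Almost surely on $\mathcal E$, either $g(x^k)\to0$ or the run stalls at a point $z$ with $\pi(S(z))<1/2$.*

*Proof.* Suppose first that Assumption 3.1 holds, and fix $\varepsilon>0$. Consider an iteration with $\|g(x^k)\|\ge\varepsilon$ and $\alpha_k\le\min\{1/L,\varepsilon^2/(d\eta_2)\}$. With conditional probability $p$, the subset contains a given coordinate of largest $|g_i|$. The step is then accepted and decreases $f$ by at least $c\alpha_k\|g(x^k)\|^2/d$. Summing expectations and using $\alpha_k\to0$, we obtain, almost surely and for all rational $\varepsilon>0$,

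$$\sum_{k:\ \|g(x^k)\|\ge\varepsilon}\alpha_k\|g(x^k)\|^2<\infty.$$

So both $\alpha_k$ and $\|x^{k+1}-x^k\|$ are summable over these indices.

If $\liminf\|g(x^k)\|>0$, the run therefore stalls. If the lower limit is zero and the upper limit exceeds $2\varepsilon$, there are infinitely many disjoint passages from $\|g\|>2\varepsilon$ to $\|g\|<\varepsilon$. Each has length at least $\varepsilon/L$, which contradicts summability. This proves the dichotomy.

For a general $C^2$ residual and an integer $n$, multiply $r$ by a compactly supported smooth cutoff. Choose it equal to one on a ball containing all points with $\|x\|\le n$ and their trial points in its interior. The new residual satisfies Assumption 3.1, and the two runs agree on the event $\sup\|x^k\|\le n$. Now take the union over $n$.

Finally, suppose that the run stalls at $z$ with $S(z)=S$. By (H), the increments of $\log_\gamma\alpha_k$ eventually dominate those of the walk that moves $+1$ on hits and $-1$ on misses. If $\pi(S)\ge1/2$, this walk is almost surely unbounded above, contradicting $\alpha_k\to0$. There are only finitely many sets $S$. □

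**Proposition 3.1.** *If $b\ge d/2$, then $g(x^k)\to0$ almost surely on $\mathcal E$, from every start. If $b<d/2$, convergence fails almost surely for a linear residual from some start, and for a $C^\infty$ residual from an open set of starts. Both residuals satisfy Assumption 3.1.*

*Proof.* The first claim follows from Lemma 3.2 and (3.1).

For the second, take $r(x)=x$ and $x^0=(1,0,\dots,0)$. Only subsets containing $1$ can be accepted. Since $p<1/2$, the strong law gives $\sum\alpha_k<\infty$. Hence $x_1^k\ge\prod_j(1+\alpha_j)^{-1}>0$ for all $k$.

The same argument applies to $r=(x_1,\omega(x_2),\dots,\omega(x_d))$, where $\omega$ is smooth, vanishes on $[-1,1]$ and is the identity outside $[-2,2]$. Here any start with $x_1\neq0$ and $|x_i|<1$ for $i\ge2$ fails. □

### 3.3. Excursions of the step size

In this subsection and the next, fix $\Gamma>1$ and a division of the subsets into hits and misses, with hit probability

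$$\frac1{1+\Gamma}<\pi<\frac12.\tag{3.2}$$

Then $\lambda:=(1-\pi)/\pi$ equals $\Gamma^\theta$ for some $\theta\in(0,1)$. Fix vectors $v_F\in\mathbb R^\ell$, not all zero, with $v_F=0$ for misses. Put $V=\max\|v_F\|$.

The *free rule* multiplies a level $a_k$ by $\Gamma$ on a hit and divides it by $\Gamma$ on a miss. An *excursion* from level $a$ follows this rule until the level first equals $a/\Gamma$. It is almost surely finite. For an excursion from level $1$, define

$$\xi=\sum a_kv_{F_k},\qquad\zeta=\sum a_k,$$

where the sums run over its steps. Thus $\|\xi\|\le V\zeta$. Using independent copies $(\xi_i,\zeta_i)$ and $(\xi_j',\zeta_j')$, put

$$W_n=\sum_{i=1}^n\xi_i,\qquad\Xi=\sum_{j\ge0}\Gamma^{-j}\xi_j',\qquad Z=\sum_{j\ge0}\Gamma^{-j}\zeta'_j.$$

The next lemma is a discrete version of the fact that strictly stable processes of index below one do not hit points; see Kesten [10].

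**Lemma 3.3.** *The following statements hold.*

*(a) $\sup_y\mathbb P(\|y+W_n\|\le s)\le Csn^{-1/\theta}$ for $s\ge1$ and $n\ge1$.*

*(b) If $s\ge1$ and $\|y\|\ge2s$, then*
$$\mathbb P(\exists n\ge0:\|y+W_n\|\le s)\le C(s/\|y\|)^{\min\{\theta,1-\theta\}/2}.$$

*(c) $Z<\infty$ almost surely. As $t\to0$, $\mathbb P(\|y+a\Xi\|\le t)\to0$ uniformly over $a\ge0$ and $y$ with $\|y\|+a=1$.*

*Proof.* An excursion from level $1$ makes on average $\lambda^{-j}/(1-\pi)$ steps at level $\Gamma^j$. Hence, for $s>0$,

$$\mathbb E\min\{1,\zeta/s\}\le C\sum_{j\ge0}\Gamma^{-\theta j}\min\{1,\Gamma^j/s\}\le Cs^{-\theta}.$$

It follows that

$$\mathbb P(\zeta_1+\dots+\zeta_n\ge s)\le Cns^{-\theta}.\tag{3.3}$$

(a) Choose a unit vector $u$ that is not orthogonal to all $v_F$, and let $\chi$ be the characteristic function of $u^\top\xi$. For each hit $F$ and each $n\ge0$, the value $\xi=nv_F$ has positive probability: repeat the pair ($F$, miss) $n$ times and then miss. So $u^\top\xi$ has two distinct atoms, and $q(t):=1-|\chi(t)|$ is positive on some set $0<|t|\le t_0$.

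An excursion is either a single miss, or a hit followed by independent excursions from levels $\Gamma$ and $1$. Therefore

$$|\chi(t)|\le1-\pi+\pi|\chi(\Gamma t)|\,|\chi(t)|.$$

For $0<|t|\le t_0/\Gamma$, this rearranges to

$$\frac1{q(t)}\le1+\frac\lambda{q(\Gamma t)}.$$

Iterate until $\Gamma^j|t|\in[t_0/\Gamma,t_0]$, where $q$ is bounded below. This gives $1/q(t)\le C\lambda^j\le C|t|^{-\theta}$. Thus $|\chi(t)|\le e^{-c|t|^\theta}$ for $|t|\le t_0$. Esseen's inequality proves (a) for $s\ge1/t_0$, and monotonicity in $s$ covers the remaining range.

(b) Let $n_0=\lceil(s\|y\|)^{\theta/2}\rceil$. By (3.3), a visit to the ball before time $n_0$ has probability at most $C(s/\|y\|)^{\theta/2}$. Also by (3.3), $\mathbb P(\|W_j\|\le s)\ge1/2$ for $0\le j\le cs^\theta$. The Markov property at the first visit from time $n_0$ on, together with (a), gives

$$cs^\theta\,\mathbb P(\exists n\ge n_0:\|y+W_n\|\le s)\le\sum_{n\ge n_0}\mathbb P(\|y+W_n\|\le2s)\le Csn_0^{1-1/\theta}.$$

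So such a visit has probability at most $C(s/\|y\|)^{(1-\theta)/2}$.

(c) By (3.3) and the Borel–Cantelli lemma, $\zeta_j'\le\Gamma^{j/2}$ eventually, so $Z<\infty$.

Suppose that $\Xi$ has an atom, and let $y$ be one of maximal mass. We have

$$\mathbb P(\Xi=y)=\sum_x\mathbb P(\xi=x)\,\mathbb P(\Xi=\Gamma(y-x)).$$

Hence $\Gamma(y-x)$ has the same mass for each of the infinitely many atoms $x$ of $\xi$, which is impossible.

If the uniform limit failed, compactness and Fatou's lemma would give $(y,a)$ with $\|y\|+a=1$ and $\mathbb P(y+a\Xi=0)>0$. This is impossible both for $a=0$ and for $a>0$. □

### 3.4. An avoidance lemma

In SLM, a miss can also be accepted when the step size is small. The following lemma allows arbitrary adapted behaviour in that range.

**Lemma 3.4.** *There is $\varepsilon>0$, depending only on the data of Section 3.3, with the following property. Let $\psi_k\in\mathbb R^\ell$, $a_k>0$ and $e_k\ge0$ be adapted, and let $T\le\infty$ be a stopping time. Suppose that $\sum_{k<T}e_k\le\varepsilon$ and that, for $k<T$:*

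*(i) $a_{k+1}\in\{\Gamma a_k,a_k/\Gamma\}$. A hit gives $\Gamma a_k$. A miss gives $a_k/\Gamma$ if $a_k>\varepsilon\|\psi_k\|$.*

*(ii) $\|\psi_{k+1}-\psi_k-a_kv_{F_k}\|\le\varepsilon a_k+e_k\|\psi_k\|$.*

*Then $R_k:=\|\psi_k\|+a_k$ satisfies $\mathbb P(T=\infty,\ R_k\to0)=0$.*

*Proof.* We take $\varepsilon\le1/2$. Then (i) and (ii) give $R_{k+1}\ge R_k/B_0$ for $k<T$, where $B_0=(2V+2)\Gamma$.

For $A\ge B_0$, let $\tau$ be the smaller of $T$ and the first time at which $R_k/R_0\notin(1/A,A)$. We shall choose $A$ and $\varepsilon$ so that every process as in the statement satisfies

$$\mathbb P(\tau<\infty,\ R_\tau\le R_0/A)\le\tfrac14.\tag{3.4}$$

By scaling, assume that $R_0=1$.

**Decomposition of the path.** Let $w_0\le1/A$ be a constant chosen below, and let $w$ be the element of $a_0\Gamma^{\mathbb Z}$ in $(w_0/\Gamma,w_0]$. Require $\varepsilon A<w_0/\Gamma$. For the proof of (3.4), continue the level from time $\tau$ by the free rule. By (i), the level then follows the free rule whenever $a_k\ge w$.

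Time splits into three kinds of intervals:

- the *initial descent*, made of excursions from $a_0,a_0/\Gamma,\dots,w$, which is empty if $a_0<w$;
- *low periods*, during which $a_k<w$;
- *late excursions* from level $w$, each following a low period.

The excursions begin at stopping times and use disjoint blocks of subsets. After rescaling they are therefore independent copies of $(\xi,\zeta)$. Denote the initial ones by $(\xi'_j,\zeta'_j)$ and the late ones by $(\xi_i,\zeta_i)$. Complete both sequences by independent copies where necessary. Then $Y=\psi_0+a_0\Xi$ is independent of $(W_i)$.

Put $n=\lceil Kw^{-\theta}\rceil$, with $K$ chosen below. Let $k_*$ be the time at which the $n$th late excursion ends, or $\infty$ if there is none. Let $\Lambda$ be the sum of $a_k$ over the first $n$ low periods. By (i), the conditional mean of $a_{k+1}-a_k$ is at least $c_1a_k$, where

$$c_1=\pi\Gamma+\frac{1-\pi}\Gamma-1>0$$

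by (3.2). The level is at most $w$ up to and including the end of a low period. Optional stopping in each period gives

$$\mathbb E\Lambda\le nw/c_1\le(Kw_0^{1-\theta}+w_0)/c_1.\tag{3.5}$$

Define $\tilde\psi_k=\psi_0+\sum_{j<k}a_jv_{F_j}$. Suppose that $k\le k_*$, that $a_k<w$, and that $i$ late excursions have been completed by time $k$. Then

$$\|\tilde\psi_k-Y-wW_i\|\le\Delta_1:=V(\Lambda+wZ').\tag{3.6}$$

Here $Z'$ is the rescaled tail of the series $Z$ that the initial descent does not use, and it has the law of $Z$. For $k\le\min\{k_*,\tau\}$, condition (ii) gives

$$\|\psi_k-\tilde\psi_k\|\le\Delta_2:=\varepsilon\Big(A+Z+\Lambda+w\sum_{i\le n}\zeta_i\Big).\tag{3.7}$$

If $\tau<\infty$, let $\tau'$ be the first time $k\ge\tau$ with $a_k<w$. It is almost surely finite.

**Choice of constants.** We choose $s_0,A,K,w_0,\varepsilon$ in this order, so that each of the following events fails with probability at most $1/20$.

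1. *If $\tau<\infty$, then $\|\tilde\psi_{\tau'}-\tilde\psi_\tau\|\le s_0a_\tau$.* By the Markov property, this fails with probability at most $\mathbb P(VZ>s_0)$. Take $s_0$ large.
2. *$\|Y+wW_i\|>(s_0+2)/A$ for all $i\ge0$.* For large $A$, Lemma 3.3(c) makes $\mathbb P(\|Y\|\le A^{-1/2})$ small. Outside that event, apply Lemma 3.3(b) with $y=Y/w$ and $s=(s_0+2)/(Aw)\ge1$. The ratio $s/\|y\|$ is at most $(s_0+2)A^{-1/2}$.
3. *$\|Y+wW_n\|>A+1$.* By Lemma 3.3(a), this fails with probability at most $C(A+1)K^{-1/\theta}$. Take $K$ large.
4. *$\Delta_1\le1/(2A)$.* Take $w_0$ small, and use (3.5) and $\theta<1$.
5. *$\Delta_2\le1/(2A)$.* Since $n\le K(\Gamma/w_0)^\theta+1$, it suffices to take $\varepsilon$ small.

All these choices are uniform in the process.

Suppose that the five events hold, that $\tau<\infty$, and that $R_\tau\le1/A$. If $k_*\le\tau$, then (3.6), (3.7) and event 3 give $\|\psi_{k_*}\|>A$. This is impossible, because $R_k<A$ for $k\le\tau$. Hence $\tau<k_*$, and so $\tau'\le k_*$. Applying (3.6) at $\tau'$ and (3.7) at $\tau$, we find an $i$ with

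$$\|Y+wW_i\|\le\Delta_1+s_0a_\tau+\Delta_2+\|\psi_\tau\|\le(s_0+2)/A.$$

This contradicts event 2, and (3.4) follows.

**Iteration over scales.** Restart the original process each time $R_k$ has changed by a factor of at least $A$ since the previous restart. An upward change multiplies $R$ by at least $A$. A downward change multiplies it by at least $1/(AB_0)\ge A^{-2}$.

By (3.4), each stage ends downward with conditional probability at most $1/4$. By the strong law for bounded martingale differences, the upper frequency of such stages is almost surely at most $1/4$. On the event $\{T=\infty,R_k\to0\}$, all stages are finite. Since $\frac34-2\cdot\frac14>0$, almost surely on this event $R$ tends to infinity along the restart times. The event therefore has probability zero. □

### 3.5. Convergence above the threshold

**Theorem 3.1.** *Let $r$ be analytic and let $b>d/(1+\gamma)$.*

*(a) From every start, almost surely on $\mathcal E$, either $g(x^k)\to0$ or there are more than $d/2$ indices $i$ such that $g_i(x^k)=0$ for all large $k$.*

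*(b) Suppose that at least $d/2$ of the functions $g_i$ are not identically zero. There is a countable set $Q\subset(0,\infty)$ such that, if $\mu^0,\mu_{\min}\notin Q$, then for Lebesgue almost every $x^0$,*

$$\lim_{k\to\infty}\|g(x^k)\|=0\quad\text{almost surely on }\mathcal E.$$

*One can take $Q=\emptyset$ if $r$ is affine or has a zero.*

*Proof.* (a) By Lemma 3.2, it suffices to fix a nonempty $S$ with $\pi(S)<1/2$ and to study stalls in $\Sigma=\{z:S(z)=S\}$. By (3.1), $|S|<d/2$ and $\pi(S)>1/(1+\gamma)$.

**A countable cover.** For an analytic function $\phi$ and $j\ge1$, let $D_{F,j}\phi(x)$ be the coefficient of $\alpha^j$ in the Taylor series of $\phi(G_F(x,\alpha))$ at $\alpha=0$. It is analytic in $x$. Let $\mathcal A$ be the smallest family that contains $g_i$ for $i\notin S$ and is closed under all $D_{F,j}$. This family is countable. Let $\Sigma_\infty$ be the set of points of $\Sigma$ at which all its members vanish.

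For $\phi\in\mathcal A$ and $m\ge1$, let $\mathcal A_{\phi,m}$ be the closure of $\{\phi\}\cup\{g_i:i\notin S\}$ under the operators $D_{F,j}$ with $j<m$. Let $\Sigma_{\phi,m}$ be the set of $z\in\Sigma$ at which all members of $\mathcal A_{\phi,m}$ vanish, while $D_{F,m}\phi(z)\ne0$ for some $F$.

These sets cover $\Sigma$. Indeed, at $z\in\Sigma\setminus\Sigma_\infty$ the generators of $\mathcal A$ vanish and some member does not. So there is a triple $(\phi,F,m)$ with $\phi\in\mathcal A$ and $\phi(z)=0\ne D_{F,m}\phi(z)$. Choose one with minimal $m$. The operators of lower order then preserve vanishing at $z$ within $\mathcal A$, and so $z\in\Sigma_{\phi,m}$.

By the Lindelöf property, it suffices to treat each set of the cover in a neighbourhood of each of its points.

**Stalls in $\Sigma_{\phi,m}$.** Fix $z\in\Sigma_{\phi,m}$. By the Noetherian property, finitely many members of $\mathcal A_{\phi,m}$ generate the same ideal of germs at $z$ as the whole family. Collect them in a vector $\psi$, and include $\phi$ and all $g_i$ with $i\notin S$. Near $z$ we have $\|D_{F,j}\psi\|\le C\|\psi\|$ for $j<m$. Put $v_F=D_{F,m}\psi(z)$. Taylor's formula gives, near $(z,0)$,

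$$\|\psi(G_F(x,\alpha))-\psi(x)-\alpha^mv_F\|\le C\alpha\|\psi(x)\|+C(\|x-z\|+\alpha)\alpha^m.\tag{3.8}$$

Some $v_F$ is nonzero. For a miss, $G_F(z,\alpha)=z$, so $v_F=0$. Condition (3.2) holds with $\pi=\pi(S)$ and $\Gamma=\gamma^m$. Let $\varepsilon$ be given by Lemma 3.4.

Choose $U$ and $\alpha_*\le1$ so small that (H) and (3.8) apply and that, on $U$,

$$\|\psi(x)\|\le\varepsilon\eta_2,\qquad C(\|x-z\|+\alpha_*)\le\varepsilon.$$

Fix $k_0$, and let $T$ be the first $k\ge k_0$ with $x^k\notin U$ or $\sum_{j=k_0}^k\alpha_j>\alpha_*$. Put

$$\psi_k=\psi(x^k),\qquad a_k=\alpha_k^m,\qquad e_k=C\alpha_k.$$

For $k_0\le k<T$, an accepted miss requires

$$a_k\le\alpha_k\le\|g_{F_k}(x^k)\|^2/\eta_2\le\|\psi_k\|^2/\eta_2\le\varepsilon\|\psi_k\|.\tag{3.9}$$

Together with (H), this verifies condition (i). Condition (ii) follows from (3.8) for accepted steps, and it is trivial for rejected misses.

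A stall in $U\cap\Sigma_{\phi,m}$ would give $T=\infty$ for some $k_0$, together with $\|\psi_k\|+a_k\to0$. By Lemma 3.4, applied conditionally on the first $k_0$ subsets, this has probability zero.

**Stalls in $\Sigma_\infty$.** Suppose that the run stalls at $z\in\Sigma_\infty$. Choose $\psi$ as before, now for the family $\mathcal A$. Let $\mathcal I$ be the ideal generated by its components in the ring of germs in $(x,\alpha)$ at $(z,0)$.

Each component of $(\psi(G_F(x,\alpha))-\psi(x))/\alpha$ is analytic, and its Taylor coefficients in $\alpha$ belong to $\mathcal A$. It therefore lies in $\mathcal I+(\alpha^n)$ for every $n$, and hence in $\mathcal I$ by Krull's theorem. Consequently, for all large $k$,

$$\|\psi(x^{k+1})\|\ge(1-C\alpha_k)\|\psi(x^k)\|.$$

Since $\sum\alpha_k<\infty$ and $\psi(x^k)\to0$, we must have $\psi(x^k)=0$ for all large $k$. In particular, $g_i(x^k)=0$ for all $i\notin S$. This proves (a).

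(b) We use the null-set argument familiar from saddle avoidance [11]. For a fixed point $\bar x$, the function $\alpha\mapsto\det\partial_xG_F(\bar x,\alpha)$ is rational and equals $1$ at $\alpha=0$. So it has finitely many positive zeros. Let $Q$ consist of the numbers $\gamma^j/\alpha$, where $j\in\mathbb Z$ and $\alpha$ is such a zero for some $F$. If $r$ is affine or $r(\bar x)=0$, differentiating (2.1) shows that the determinant is $1/\det(I+\alpha H_{FF}(\bar x))$. In that case $Q=\emptyset$.

Every $\mu^k$ lies in $\mu^0\gamma^{\mathbb Z}\cup\mu_{\min}\gamma^{\mathbb Z}$. If $\mu^0,\mu_{\min}\notin Q$, each map $G_F(\cdot,\alpha)$ that can occur has an analytic Jacobian determinant that is not identically zero. It is a local diffeomorphism off a null set, so preimages of null sets are null.

There are countably many finite compositions of these maps. Thus, for almost every $x^0$, no possible iterate is a zero of any $g_i\not\equiv0$. Any set of more than $d/2$ indices contains such an $i$, so the second alternative in (a) is excluded. □

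By Proposition 3.1, when $b<d/2$ one cannot replace "analytic" by "$C^\infty$" in part (b), nor "almost every" by "every".

## 4. Lower Bound

### 4.1. Failure from an open set

Write $x=(x_1,x')$ and consider

$$r(x)=\big(x_1+N(x'),\ x_1\big),\tag{4.1}$$

where $N$ is $C^2$ and has a zero $z'$ with $\nabla N(z')\ne0$. Then $z=(0,z')$ is a global minimizer. With $y=r_1(x)$, the gradient is

$$g=(y+x_1,\ y\nabla N).$$

When $0<y\ll x_1$, descent in $x_1$ pushes $y$ toward zero. As $y$ shrinks, all the other partial derivatives shrink with it, and the acceptance test forces smaller steps. We show that below the threshold the iterates are unlikely ever to cross the surface $y=0$.

**Theorem 4.1.** *Let $b<d/(1+\gamma)$, let $r$ be as in (4.1), and fix any constants in Algorithm 1. There are $C,\kappa>0$ and an open set $\Omega\subset\{x_1>0\}$ with $z\in\overline\Omega$ such that, for every $x^0\in\Omega$,*

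$$\mathbb P\Big(\|g(x^k)\|\ge\tfrac12x_1^0\ \text{ for all }k\Big)\ge1-C(x_1^0)^\kappa\ge\tfrac12.$$

*Proof.* Let $U$ be the closed unit ball about $z$, and let $B\ge1$ bound $\|\nabla N\|$ on $U$. For a small $\delta_0\le1$, put

$$\Omega=\Big\{x:\ \|x-z\|<\tfrac12,\quad0<x_1<\delta_0,\quad\frac{x_1}{16B}<r_1(x)<\frac{x_1}{8B}\Big\}.$$

Since $r$ is a submersion at $z$, we have $z\in\overline\Omega$. Fix $x^0\in\Omega$, and write $\delta=x_1^0$ and $y_0=r_1(x^0)$. The constants below do not depend on $x^0$ or $\delta_0$.

Put $u=\alpha\delta/y$. Call a state $(x,\alpha)$ *admissible* if

$$x\in U,\qquad0<y\le y_0,\qquad\delta/2\le x_1\le\delta,\qquad u\le u_*,$$

where $u_*$ is a small constant. In such a state, $\alpha\le u_*$, $\|g\|\le2\delta$ and $\|h\|\le2\alpha\delta$. For small $u_*$, the ratio test holds whenever $g_F\ne0$. A superscript $+$ denotes the next state.

**One step.** Suppose that a subset containing $1$ is accepted. Since $h_F=-\alpha g_F+O(\alpha^2\delta)$,

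$$x_1-x_1^+=\alpha(y+x_1)+O(\alpha^2\delta),$$

$$y-y^+=\alpha(y+x_1)+\alpha y\|\nabla_{F\setminus\{1\}}N\|^2+O(\alpha^2\delta).$$

For small $u_*$, this gives

$$\alpha\delta/4\le y-y^+\le C_1\alpha\delta,\qquad0\le x_1-x_1^+\le2(y-y^+).\tag{4.2}$$

Suppose instead that a subset not containing $1$ is accepted, and put $\nu=\nabla_FN$. Then $x_1^+=x_1$ and $h_F=-\alpha y\nu/(1+\alpha\|\nu\|^2)$. For small $u_*$ and a suitable $C_1$,

$$y-y^+=\frac{\alpha y\|\nu\|^2}{1+\alpha\|\nu\|^2}+O(\alpha^2y^2\|\nu\|^2)\in[0,C_1\alpha\delta].\tag{4.3}$$

Take $C_1u_*\le1/2$. Every step from an admissible state then satisfies

$$y/2\le y^+\le y,\qquad u^+\le\frac{\gamma u}{1-C_1u_*}\le2\gamma u.\tag{4.4}$$

**A supermartingale.** The hypothesis $p<1/(1+\gamma)$ is equivalent to $p\gamma+(1-p)/\gamma<1$. We may therefore choose $\sigma\in(1,3/2]$, and then decrease $u_*$, so that

$$p\Big(\frac\gamma{1-C_1u_*}\Big)^\sigma+(1-p)\gamma^{-\sigma}\le1.\tag{4.5}$$

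Let $\Phi=u^\sigma+K(\delta y)^{\sigma-1}$. We claim that, for a large constant $K$, one step from any admissible state satisfies

$$\mathbb E\Phi^+\le\Phi,\qquad\mathbb E\|x^+-x\|\le C\,\mathbb E(y-y^+).\tag{4.6}$$

If $\eta_2\alpha>B^2y^2$, every subset not containing $1$ is rejected. Then (4.4) and (4.5) give the first inequality, and (4.2) gives the second.

If $\eta_2\alpha\le B^2y^2$, then $\eta_2\alpha\le\delta^2/64\le g_1^2$. So every subset containing $1$ is accepted, and

$$\mathbb E(y-y^+)\ge p\alpha\delta/4=puy/4.$$

This gives the second inequality. In this case we also have $u\le B^2\delta y/\eta_2$, so

$$\mathbb E(u^+)^\sigma\le(2\gamma u)^\sigma\le Cu(\delta y)^{\sigma-1}.$$

By concavity,

$$(\delta y)^{\sigma-1}-\mathbb E(\delta y^+)^{\sigma-1}\ge\tfrac14(\sigma-1)\,p\,u\,(\delta y)^{\sigma-1}.$$

A large $K$ now gives the first inequality of (4.6).

**The exit probability.** Let $k_0$ be the first index with $\eta_2\alpha_k\le\|g(x^0)\|^2$. All earlier steps are rejected, so $k_0$ is deterministic and $x^{k_0}=x^0$. Moreover,

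$$u_{k_0}\le C\delta^2,\qquad\Phi_{k_0}\le C\delta^{2(\sigma-1)}.$$

For small $\delta_0$, the state at time $k_0$ is admissible. Let $\tau$ be the first later time at which the state is not admissible. By (4.2)–(4.4), for $k\le\tau$ we have

$$0<y_k\le y_0,\qquad\delta\ge x_1^k\ge\delta-2y_0\ge3\delta/4.$$

Hence $\tau<\infty$ requires $u_\tau>u_*$ or $x^\tau\notin U$.

By the maximal inequality for the nonnegative supermartingale $\Phi_{k\wedge\tau}$, the first event has probability at most $\Phi_{k_0}/u_*^\sigma$. By (4.6), the expected path length up to $\tau$ is at most $Cy_0\le C\delta$. Leaving $U$ requires length at least $1/2$, so the second event has probability at most $C\delta$.

Thus $\mathbb P(\tau<\infty)\le C\delta^\kappa$ with $\kappa=2(\sigma-1)$, and this is at most $1/2$ for small $\delta_0$. On the event $\tau=\infty$, we have $g_1(x^k)=y_k+x_1^k\ge\delta/2$ for all $k$. □

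### 4.2. Regression tasks

**A linear model.** Take $r(x)=(x_1+\dots+x_d,\ x_1)$ with $d\ge2$. This is affine regression on two data points. It satisfies Assumption 3.1 and the hypotheses on $r$ in both theorems, with $Q=\emptyset$. On this one problem, the gradient tends to zero almost surely from almost every start if $b>d/(1+\gamma)$. If $b<d/(1+\gamma)$, it stays away from zero with positive probability on an open set of starts.

**A tanh network.** Take a fully connected tanh network of any depth and width, with no hidden biases and a scalar linear output with bias $x_1$. Fit the data $(0,0)$ and $(X,Y)$, where $X\ne0$ and $Y\ne0$. The output at input $0$ is $x_1$, so the residual has the form (4.1).

Choose hidden weights for which the last hidden layer is nonzero at $X$. Suitable output weights then give $N=0$, and the gradient of $N$ in those weights is nonzero. Theorem 4.1 therefore applies. Along $\Omega$, starts closer to this exact fit fail with probability tending to one.

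**Weight decay.** Take any tanh network, with biases allowed, and append the residuals $\sqrt t\,x_i$ for $i=1,\dots,d$, where $t>0$. The residual is analytic and the loss is coercive. Hence every run is bounded and no $g_i$ vanishes identically. If $b>d/(1+\gamma)$ and $\mu^0,\mu_{\min}\notin Q$, Theorem 3.1 gives $g(x^k)\to0$ almost surely under any initialization that has a density.

## 5. Conclusion

The sampling rule (1.1) can be replaced by a fixed subset size, which does not require the full gradient. Under Assumption 3.1, convergence of the gradient to zero on all problems from every start holds exactly when $b\ge d/2$. For the analytic problems and damping constants of Theorem 3.1(b), any $b>d/(1+\gamma)$ suffices from almost every start. No $b<d/(1+\gamma)$ suffices, even for a linear problem with two residuals. This lower bound does not contradict [1], whose rule enlarges the subset as the damping grows.

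The equality case $b=d/(1+\gamma)$, which arises only when this number is an integer, remains open. Our proofs use the square in the acceptance test, through (3.9) and the bound $u\le C\delta y$, and we make no claim for the unsquared test. The rate of convergence between the two thresholds is also left for future work.
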